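# Instance-Optimal Low-Rank Bandits via Debiased Entry-wise Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandits whose arms are the entries of an unknown $m\times n$ matrix of rank $r$, and we ask for the smallest regret achievable on each individual matrix. Let $H_1$ be the sum, over all suboptimal rows and columns, of the inverse of the smallest gap in that row or column. Every consistent algorithm has regret at least $(H_1-o(1))\log T$. We give a polynomial-time algorithm with regret $O(H_1\log T)$, at every horizon, on every incoherent and well-conditioned matrix of any fixed rank. We then drop incoherence and conditioning altogether, and find that identification and regret behave differently. The instance complexity of identifying the best entry is given by an explicit convex program, up to a factor polynomial in $r$. The instance complexity of regret minimization is NP-hard to approximate within a factor $(m+n)^{1-\nu}$ for any $\nu>0$, even at constant rank.

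## 1 Introduction

In a classical bandit, the regret on a given instance is governed by the sum of the inverse gaps of its arms. When the arms are the entries of a low-rank matrix, one hopes to pay only for the rows and the columns. This is known for rank one [2, 3], and a related result holds under a convex-hull assumption on the factors [4]. For general rank, Stojanovic, Jedra and Proutiere [1] used entry-wise matrix estimation to obtain a regret of order $(m+n)\bar\Delta\log^3(T)/\Delta_{\min}^2$, where $\bar\Delta$ is the average gap. Their bound charges every row and column for the smallest gap $\Delta_{\min}$, and does so quadratically. It leaves open the true cost of an instance.

Two obstacles stand in the way. (i) The learner must estimate the near-optimal entries while sampling mostly those entries. They form an irregular pattern, to which guarantees for uniform sampling do not apply. (ii) Linearizing around estimated factors leaves a second-order bias, which regression can amplify by $\sqrt{m+n}$ [5, 6]. We overcome both by measuring this bias on fresh samples and subtracting it.

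**Contributions.** 1) We estimate any prescribed set of entries, meeting $N$ rows and columns, to entry-wise accuracy $\varepsilon$. This takes about $N/\varepsilon^2$ samples inside the set and only about $N/\varepsilon$ outside it (Theorem 2).

2) We deduce a polynomial-time algorithm whose regret is optimal up to a constant factor on every matrix that is homogeneous in the sense of [1] (Theorem 3 and Corollary 4). On such a matrix, the problem costs as much as a classical bandit with one arm per row and one arm per column.

3) We treat arbitrary matrices of rank at most $r$. The optimal regret constant can be bounded without incoherence (Theorem 5). The complexity of best entry identification has an explicit description on every instance (Theorem 6). For regret, no efficiently computable description of this kind exists unless P = NP (Theorem 7).

**Notation.** We write $\|X\|$, $\|X\|_F$ and $\|X\|_\infty$ for the spectral, Frobenius and entry-wise norms. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\dots$, and its pseudo-inverse is $X^+$. We set $\phi(X)=(\sum_{i\le r}\sigma_i(X)^{-2})^{1/2}$. The submatrix $X_{I,J}$ is indexed by lists that may contain repetitions. Basis vectors are $\mathbf e_i$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

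## 2 Models and Objectives

Let $m,n\ge2$. The matrix $M\in[0,1]^{m\times n}$ has rank at most $r$, with $r$ known, and a unique largest entry $e^\star=(i^\star,j^\star)$. Pulling the entry $e$ returns $M_e$ plus independent $\mathcal N(0,1)$ noise. The gap of $e$ is $\Delta_e=M_{e^\star}-M_e$, and the regret over a known horizon $T$ is $R(T)=\mathbb E\sum_{t\le T}\Delta_{e_t}$.

**Line gaps.** A *line* is a row or a column. Its gap is $\Delta_\lambda=\min\{\Delta_e:e\in\lambda,\ e\ne e^\star\}$. Define
$$H_1=\sum_{\lambda\not\ni e^\star}\frac1{\Delta_\lambda},\qquad H_2=\sum_{\lambda\not\ni e^\star}\frac1{\Delta_\lambda^2}.$$
Every $e\neq e^\star$ lies on a line avoiding $e^\star$. Hence including the two lines through $e^\star$ at most triples either sum. Moreover,
$$\sum_{e\ne e^\star}\Delta_e^{-1}\le(m+n)H_1,\qquad H_1\Delta_{\max}\ge m+n-2\ge\tfrac12(m+n).\tag{1}$$

**Conditioning.** We use two parameters:
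$$\chi=\frac{\sqrt{mn/r}}{\sigma_r(M)}\ge1,\qquad \sigma_\infty=\min\{\|M-L\|_\infty:\operatorname{rank}L<r\}.$$
With the incoherence $\mu$ and the condition number $\kappa$ of [1], we have $\chi\le\mu^2\kappa\sqrt r/\|M\|_\infty$. The homogeneous matrices of [1] therefore have $r,\chi=O(1)$. The parameter $\sigma_\infty$ does not involve incoherence: it is large as soon as one $r\times r$ submatrix is far from singular.

**Instance complexities.** For weights $\eta\ge0$, let $\|D\|_\eta^2=\sum_e\eta_eD_e^2$. Let $\mathrm{Alt}(M)$ be the set of real matrices $M'$ of rank at most $r$ with $M'_e>M'_{e^\star}$ for some $e$. Define
$$c(M)=\inf\Big\{\sum_e\eta_e\Delta_e:\ \|M'-M\|_\eta^2\ge2\ \text{ for all }M'\in\mathrm{Alt}(M)\text{ with }M'_{e^\star}=M_{e^\star}\Big\},$$
$$\tau(M)=\inf\Big\{\sum_e\eta_e:\ \|M'-M\|_\eta^2\ge2\ \text{ for all }M'\in\mathrm{Alt}(M)\Big\}.$$
Requiring $M'$ to have a unique maximum changes neither program, because we can perturb its factors generically and rescale.

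An algorithm is *consistent* if $R(T)=o(T^a)$ for all $a>0$, on every real matrix of rank at most $r$ with a unique maximum. Every consistent algorithm satisfies $\liminf R(T)/\log T\ge c(M)$ [7, 8]. Likewise, finding the best entry with error probability $\delta$ on this class requires $(\tau(M)-o(1))\log(1/\delta)$ expected pulls on $M$ [9]. Generic algorithms attain such bounds under regularity conditions, provided that the programs can be solved [8, 10].

## 3 Matrix Estimation on a Prescribed Set of Entries

Fix a confidence parameter $\Lambda\ge1$. Every average below uses its own fresh pulls, and $C_0,C_1$ are large universal constants.

### 3.1 Anchors

An *anchor of quality $g\ge 1$* consists of a list $I$ of $2r$ rows, a list $J$ of $2r$ columns, and a matrix $K$, such that $A=M_{I,J}$ satisfies
$$\operatorname{rank}A=r,\qquad\|A^+\|_F\le8g,\qquad\|K-A^+\|_F\le g/\sqrt{m+n}.\tag{2}$$
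To find one, we run the following stage for $g=1,2,4,\dots$, and give up as soon as $g>m+n$.

1. Draw $k=2^{10}r^2g^2$ rows and $k$ columns, independently and uniformly. Estimate each of the $k^2$ crossing entries from $\lceil(48rg)^2\Lambda\rceil$ pulls. If the estimated matrix has rank below $r$, go to the next stage.
2. Apply the greedy selection of Lemma 11 to its rows and then to its columns. This gives a $2r\times2r$ block $\widehat A$, indexed by $(I,J)$.
3. If $\phi(\widehat A)\le4g$, estimate each entry of this block again from $\lceil C_0r^2g^2(m+n)\Lambda\rceil$ pulls. Let $K$ be the pseudo-inverse of the best rank-$r$ approximation of the result, and return $(I,J,K)$.

**Proposition 1.** *Let $g$ be the last value reached. The search uses $\lesssim(r^6g^6+r^4g^2(m+n))\Lambda$ pulls. Suppose that each of its averages of $t$ pulls is within $3\sqrt{\Lambda/t}$ of its mean. Then any output is an anchor of quality $g$. If moreover $M$ has rank $r$, then $g\le\bar g$, where $\bar g$ depends only on the index draws and $\mathbb E[\bar g^6]\lesssim\chi^6$.*

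### 3.2 The debiased estimator

Given an anchor, set $u_i=M_{i,J}^\top$ and $v_j=M_{I,j}$. Then $M_{ij}=u_i^\top A^+v_j$. Let $\mathcal E$ be any nonempty set of entries, let $N$ be the number of lines it meets, and let $\varepsilon\in(0,1]$. Put $x=\lceil C_1\sqrt r\,g\Lambda/\varepsilon\rceil$.

1. For each line meeting $\mathcal E$, estimate $u_i$ or $v_j$ from $x$ pulls per coordinate. Call the estimates $\hat u_i,\hat v_j$.
2. Give $(i,j)\in\mathcal E$ the feature $f_{ij}=(\mathbf e_i\otimes\hat v_j,\ \mathbf e_j\otimes\hat u_i)\in\mathbb R^{2rN}$. Use Lemma 10 to find a nonempty $S\subseteq\mathcal E$ with $|S|\le6rN$ such that, for every $e\in\mathcal E$, we have $f_e=\sum_{s\in S}w_{e,s}f_s$ with $\sum_sw_{e,s}^2\le1$.
3. Pull each $s\in S$ exactly $\lceil C_1rN\Lambda/(|S|\varepsilon^2)\rceil$ times, and call the average $Y_s$.
4. For each line containing $d_\lambda\ge1$ elements of $S$, estimate its vector again from $x_\lambda=x\lceil d_\lambda/r\rceil$ pulls per coordinate. Call the estimates $\tilde u_i,\tilde v_j$.
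5. Return
$$\widehat M_e=\sum_{s=(i,j)\in S}w_{e,s}\Big[Y_s-(\hat u_i-\tilde u_i)^\top K(\hat v_j-\tilde v_j)\Big].$$

**Theorem 2.** *Given an anchor of quality $g$, with probability at least $1-10mn\exp(-\Lambda)$ we have $\max_{e\in\mathcal E}|\widehat M_e-M_e|\le\varepsilon$. Step 3 makes $\asymp rN\Lambda/\varepsilon^2$ pulls, all in $\mathcal E$. The other steps make $\lesssim r^{3/2}gN\Lambda/\varepsilon$ pulls.*

### 3.3 Elements of the proof

Step 1 learns the factors only to accuracy about $\sqrt\varepsilon$. Each entry is then linear in its feature, up to a remainder of order $\varepsilon$. The weights $w$ depend on the same samples as the remainders, so the remainders need not cancel and could add up to $\varepsilon\sqrt{|S|}$. Step 4 estimates them on fresh samples. After subtraction, what is left is essentially centered, so it is controlled by the Euclidean norm of $w$. Lines containing many elements of $S$ are resampled more often, which removes any dependence on the shape of $\mathcal E$.

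## 4 Regret Minimization in Low-Rank Bandits

We insert this estimator into an elimination scheme of the kind used in [1].

> **Algorithm 1: Debiased Elimination**
>
> Set $\Lambda=3\log(mnT)$, run the anchor search, and let $\mathcal E_1=[m]\times[n]$.
>
> For $\ell=1,2,\dots$, while $|\mathcal E_\ell|>1$:
>
> - Estimate the entries of $\mathcal E_\ell$ to accuracy $\varepsilon_\ell=2^{-\ell}$ as in Section 3.2. If the search gave up, average $\lceil9\Lambda/\varepsilon_\ell^2\rceil$ pulls of each of them instead.
> - Set $\mathcal E_{\ell+1}=\{e\in\mathcal E_\ell:\widehat M_e\ge\max_{e'\in\mathcal E_\ell}\widehat M_{e'}-2\varepsilon_\ell\}$.
>
> Pull the remaining entry until round $T$.

**Theorem 3.** *(Lower bound) Every $M$ satisfies $c(M)\ge H_1$.*

*(Regret) Algorithm 1 is consistent and uses $\mathrm{poly}(m,n,T)$ arithmetic operations. Suppose that $M$ has rank $r$, and let $\mathcal B=r^4\chi^2(m+n)+r^6\chi^6$. Then for all $T\ge1$,*
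$$R(T)\lesssim\min\Big\{r^{3/2}\chi H_1\Lambda,\ \ r\chi\sqrt{(m+n)T\Lambda}\Big\}+\mathcal B\Lambda .$$

**Corollary 4** (Homogeneous reward matrix). *If $r,\chi=O(1)$, Algorithm 1 satisfies $R(T)=O(H_1\log T)$ for all $T\ge2$. On the same matrix, every consistent algorithm satisfies $\liminf R(T)/\log T\ge H_1$.*

Since $H_1\le(m+n)/\Delta_{\min}$, this improves the bound of [1] by a factor of order at least $(\bar\Delta/\Delta_{\min})\log^2T$. The gain can be much larger. If one entry has a small gap $\Delta$ and all others have constant gaps, the coefficient falls from $(m+n)/\Delta^2$ to $m+n+1/\Delta$. As a by-product, the gap-independent bound in Theorem 3 does not involve the ratio $\Delta_{\max}/\Delta_{\min}$ that appears in [1].

## 5 Instance Complexity of Arbitrary Low-Rank Matrices

We now allow $M$ to be coherent, ill-conditioned, or of rank below $r$. The first result shows that only entry-wise conditioning and rank can separate $c(M)$ from $H_1$.

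**Theorem 5.** *Every $M$ satisfies*
$$H_1\le c(M)\lesssim\min\{m+n,\ r+r^2\Delta_{\max}/\sigma_\infty\}\,H_1.$$
*For $r=2$, $m=n\ge3$ and any $s\in(0,1/2]$, there is a matrix with $\sigma_\infty\asymp s$ on which the upper bound is tight up to a universal constant.*

For identification, we can account for ill-conditioning on every instance. Define
$$\Psi(M)=H_2+\min_{x\in\mathbb R_+^m,\ y\in\mathbb R_+^n}\Big\{\sum_ix_i+\sum_jy_j+\sum_{(i,j)\ne e^\star}\frac{\big(1-\sigma_\infty\Delta_{ij}\sqrt{x_iy_j}\big)_+}{\Delta_{ij}^2}\Big\}.$$
This program is convex. It expresses that an entry must be sampled directly unless its row and column have together been sampled enough to rule out a spike there.

**Theorem 6** (Best entry identification). *Every $M$ satisfies $r^{-2}\Psi(M)\lesssim\tau(M)\lesssim r^4\Psi(M)$. For rational $M$, $\tau(M)$ can be approximated within a factor $\mathrm{poly}(r)$ in polynomial time.*

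The analogous statement for regret fails.

**Theorem 7** (Regret). *Fix $r\ge36$ and $\nu>0$. Given a rational $M\in[0,1]^{m\times n}$ of rank at most $r$ with a unique maximum, it is NP-hard to approximate $c(M)$ within a factor $(m+n)^{1-\nu}$.*

By Theorem 5, $H_1$ approximates $c(M)$ within $O(m+n)$, so the exponent is optimal. The hardness comes from the unequal prices of pulls. A large low-rank component can make a chosen pattern of entries cheap and all others expensive. The best exploration strategy then depends on a matrix completion problem on that pattern.

## 6 Related Work

**Low-rank bandits.** Instance-dependent bounds for rank one are due to Katariya et al. [2], and Trinh et al. [3] attain the optimal asymptotic constant. Kveton et al. [4] treat rank $r$ when all factors are convex combinations of $r$ of them. For general incoherent matrices, the closest results are the gap-dependent bounds of [1] and [11], neither of which matches a lower bound on each instance. Jedra et al. [5], building on [12], reduce the problem to a misspecified linear bandit and obtain regret $\widetilde O((m+n)^{3/4}\sqrt T)$. Our features are a version of their linearization. What we add is the removal of the misspecification and the restriction to surviving lines.

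**Matrix estimation.** Anchors and maximal-volume submatrices come from skeleton approximation [13], and were used in reinforcement learning in [14]. We also borrow volumetric spanners [15, 16] and greedy row removal [17]. Correcting a quadratic bias on a split sample is a classical idea in functional estimation [18].

**Computational complexity.** Low-rank completion and weighted low-rank approximation are NP-hard [19, 20]. In Theorem 7, however, the matrix is fully known, the weights are chosen by the learner, and the prices are set by the matrix itself. This requires a separate reduction.

## 7 Conclusion and Perspectives

For homogeneous matrices of any fixed rank, one gap per row and per column determines the optimal regret up to a constant, and a polynomial-time algorithm attains it. For arbitrary matrices, the cost of identification remains explicit, while that of regret becomes intractable to compute.

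Several questions remain. We have not optimized the powers of $r$ or the term $\mathcal B$. Theorems 5–7 concern the values of the two programs. In particular, Theorem 7 does not exclude asymptotically optimal algorithms with an exponentially long initial phase. Finally, we do not know whether $c(M)$ is hard to approximate for $2\le r<36$.

## A Preliminaries

**Lemma 8.** *Let $\zeta,\zeta'$ be independent standard Gaussian vectors, $B$ a fixed matrix, and $\Lambda\ge1$. Then $\|B\zeta\|\le3\|B\|_F\sqrt\Lambda$ with probability at least $1-\exp(-\Lambda)$. Also, $|\zeta'^\top B\zeta|\le9\|B\|_F\Lambda$ with probability at least $1-2\exp(-\Lambda)$.*

*Proof.* By [21], with $\Sigma=B^\top B$, we have $\|B\zeta\|^2\le\operatorname{tr}\Sigma+2\|\Sigma\|_F\sqrt\Lambda+2\|\Sigma\|\Lambda\le5\Lambda\|B\|_F^2$ with the stated probability. For the second claim, condition on $\zeta$ and apply the first claim again. ∎

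**Lemma 9.** *If $\operatorname{rank}X_{I,J}=\operatorname{rank}X$, then $X=X_{:,J}X_{I,J}^+X_{I,:}$.*

*Proof.* Take a full-rank factorization $X=PQ$. Then $P_{I,:}$ has full column rank and $Q_{:,J}$ has full row rank, so $X_{I,J}^+=Q_{:,J}^+P_{I,:}^+$. ∎

**Lemma 10** ([15, 16]). *Given finitely many vectors in $\mathbb R^d$, one can find in polynomial time at most $3d$ of them such that each given vector is a combination of these with a coefficient vector of Euclidean norm at most 1.*

**Lemma 11** (after [17]). *If $X$ has $k\ge2r$ rows and rank at least $r$, one can find in polynomial time $2r$ rows $I$ with $\phi(X_{I,:})^2\le(k/r)\phi(X)^2$.*

*Proof.* Let $z_i$ be the rows of $XV$, where $V$ holds the top $r$ right singular vectors of $X$. Consider $p>r$ of these rows with invertible Gram matrix $W$. Deleting a row with $z_i^\top W^{-1}z_i<1$ increases $\operatorname{tr}W^{-1}$ by $z_i^\top W^{-2}z_i/(1-z_i^\top W^{-1}z_i)$. The numerators sum to at most $\operatorname{tr}W^{-1}$ and the denominators sum to $p-r$. So some deletion multiplies the trace by at most $(p-r+1)/(p-r)$. The product over $p=2r+1,\dots,k$ is $(k-r+1)/(r+1)\le k/r$. Finally, $\sigma_i(X_{I,:})\ge\sigma_i(X_{I,:}V)$. ∎

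**Lemma 12.** *Let $M$ have rank $r$, and let $A=M_{I,J}$ be an $r\times r$ submatrix of largest $|\det A|$. Then:*

*(i) $M_{i,J}=a_i^\top A$, $M_{I,j}=Ab_j$ and $M_{ij}=a_i^\top Ab_j$, with $\|a_i\|_\infty,\|b_j\|_\infty\le1$;*

*(ii) $\|A^{-1}\|\le r/\sigma_\infty$;*

*(iii) $M=L+pp'^\top$, with $\operatorname{rank}L<r$ and $\|p\|_\infty\|p'\|_\infty\le r^2\sigma_\infty$.*

*If $M$ has rank below $r$, (iii) holds with $p=0$ and $p'=0$.*

*Proof.* Part (i) follows from Cramer's rule and Lemma 9. Splitting off the last singular triple of $A$ in (i) gives $M=L+pp'^\top$ with $\|p\|_\infty\|p'\|_\infty\le r\sigma_r(A)$. Hence $\sigma_\infty\le r\sigma_r(A)$, which is (ii). Any $L'$ of rank below $r$ satisfies $\sigma_r(A)\le\|A-L'_{I,J}\|\le r\|M-L'\|_\infty$. Hence $\sigma_r(A)\le r\sigma_\infty$, which gives (iii). ∎

## B Matrix estimation: proofs of results from Section 3

### B.1 Proof of Proposition 1

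The number of pulls follows by summing a geometric series.

**Step 1: Outputs are anchors.** The entries of $\widehat A$ are accurate to $1/(16rg)$. If $\phi(\widehat A)\le4g$, then $\|\widehat A-A\|\le1/(8g)\le\sigma_r(\widehat A)/2$. So $\sigma_i(A)\ge\sigma_i(\widehat A)/2$ for $i\le r$. Thus $A$ has rank $r$ and $\|A^+\|_F\le8g$.

The truncated second estimate $\bar A$ satisfies $\|\bar A-A\|_F\le12/(g\sqrt{C_0(m+n)})$. For large $C_0$, it therefore has rank $r$ and $\|\bar A^+\|\le16g$. For matrices of equal rank, $\|\bar A^+-A^+\|_F\le3\|\bar A^+\|\|A^+\|\|\bar A-A\|_F$ [22]. This gives (2) when $C_0$ is large.

**Step 2: The search stops early.** Let $M=U\Sigma V^\top$ have rank $r$. Then $m\|U_{i,:}\|^2\le mn/\sigma_r(M)^2=r\chi^2$, and this quantity averages to $r$ over $i$. For a list $I'$ of $k$ uniform rows, it follows that
$$\mathbb E\big\|\tfrac mkU_{I',:}^\top U_{I',:}-\mathrm{Id}\big\|_F^2\le r^2\chi^2/k.$$
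The same holds for columns. Call a stage *representative* if $g\ge\chi$ and both Frobenius deviations are at most $1/2$. By Markov's inequality, each stage with $g\ge\chi$ is representative with probability at least $1-2^{-7}$, independently of the others. Draw the indices for all powers of two in advance, and let $\bar g$ be the first representative stage. Then $\mathbb E[\bar g^6]\le\sum_{j\ge0}(2^{j+1}\chi)^62^{-7j}\lesssim\chi^6$.

In a representative stage, the true $k\times k$ submatrix has $r$-th singular value at least $k/(2g\sqrt r)$. Its estimate $\widehat X$ is within $k/(16rg)$ in spectral norm. Hence $\sigma_r(\widehat X)\ge k/(4g\sqrt r)$ and $\phi(\widehat X)\le4gr/k$. Two applications of Lemma 11 give $\phi(\widehat A)\le(k/r)\phi(\widehat X)\le4g$, so the search stops. ∎

### B.2 Proof of Theorem 2

The pull counts follow from $|S|\le6rN$ and $\sum_\lambda x_\lambda\le x(N+2|S|/r)\le13Nx$.

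**Step 1: Error decomposition.** Let $\alpha_i=\hat u_i-u_i$ and $\beta_j=\hat v_j-v_j$, and define $\tilde\alpha_i,\tilde\beta_j$ in the same way. By Lemma 9,
$$M_{ij}=u_i^\top A^+\hat v_j-\hat u_i^\top A^+\beta_j+Q_{ij},\qquad Q_{ij}=\alpha_i^\top A^+\beta_j.$$
The first two terms equal $\langle f_{ij},\vartheta\rangle$ for a single vector $\vartheta$. Fix $e\in\mathcal E$ and write $w_s=w_{e,s}$. Since $f_e=\sum_sw_sf_s$, we have $\sum_sw_sM_s-M_e=\sum_sw_sQ_s-Q_e$. Therefore
$$\widehat M_e-M_e=\sum_sw_s(Y_s-M_s)-Q_e+\sum_{(i,j)\in S}w_{ij}\Big[\alpha_i^\top(A^+-K)\beta_j+\tilde\alpha_i^\top K\beta_j+\alpha_i^\top K\tilde\beta_j-\tilde\alpha_i^\top K\tilde\beta_j\Big].\tag{3}$$

**Step 2: Terms involving only the first estimates.** Note that $\|K\|_F\le9g$. By Lemma 8, except with probability $(m+n+4mn)\exp(-\Lambda)$, all $(i,j)\in\mathcal E$ satisfy
$$\|K^\top\alpha_i\|,\ \|K\beta_j\|\lesssim g\sqrt{\frac\Lambda x},\qquad|Q_{ij}|\lesssim\frac{g\Lambda}x,\qquad|\alpha_i^\top(A^+-K)\beta_j|\lesssim\frac{g\Lambda}{x\sqrt{m+n}}.$$
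Since $\|w\|_1\le\sqrt{6r(m+n)}$, the terms of (3) containing $Q_e$ and $A^+-K$ total $\lesssim\sqrt r\,g\Lambda/x$.

**Step 3: Centered terms.** Condition on the first estimates. This fixes $S$, $w$ and the numbers $x_\lambda$, and the remaining errors are independent centered Gaussians. We apply Lemma 8 to each remaining term of (3).

The first sum is $\lesssim\varepsilon/\sqrt{C_1}$, because each $Y_s$ averages at least $C_1\Lambda/(6\varepsilon^2)$ pulls.

Write $d_i,x_i$ for the values of $d_\lambda,x_\lambda$ on row $i$. By Cauchy–Schwarz and $d_i/x_i\le r/x$, the sum $\sum w_{ij}\tilde\alpha_i^\top K\beta_j$ has variance
$$\sum_i\frac1{x_i}\Big\|\sum_jw_{ij}K\beta_j\Big\|^2\le\sum_i\frac{d_i}{x_i}\sum_jw_{ij}^2\|K\beta_j\|^2\lesssim\frac{rg^2\Lambda}{x^2}.$$
It is therefore $\lesssim\sqrt r\,g\Lambda/x$, and so is the symmetric term.

The last sum is a bilinear form in two independent standard Gaussian vectors, with a matrix of Frobenius norm at most $\|w\|\|K\|_F/x$. It is $\lesssim g\Lambda/x$.

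These bounds fail with probability at most $5\exp(-\Lambda)$ for each $e$. A union bound and a large enough $C_1$ complete the proof. ∎

## C Low-rank bandits: proofs of results from Section 4

### C.1 Lower bound

Take a row $\lambda\not\ni e^\star$ and $t>0$. If the row is nonzero, scale it so that its maximum becomes $M_{e^\star}+t$. If it is zero, replace it by row $i^\star$ scaled in the same way. The result lies in $\mathrm{Alt}(M)$ and agrees with $M$ outside $\lambda$. Since $M\ge0$, each entry moves by at most $\Delta_\lambda+t$. The same argument applies to columns. Letting $t\to0$, any $\eta$ feasible for either program satisfies
$$\sum_{e\in\lambda}\eta_e\ge2/\Delta_\lambda^2\qquad\text{for all lines }\lambda\not\ni e^\star.$$
Each entry lies on two lines. Hence $c(M)\ge H_1$ and $\tau(M)\ge H_2$. ∎

### C.2 Regret bounds

**Step 1: Good event.** At most $T$ search averages and $T$ epochs are completed within the horizon. By Lemma 8, Proposition 1 and Theorem 2, applied conditionally on the past, all of them are accurate except with probability $(T+10mnT)\exp(-\Lambda)\le1/T$. The complement contributes at most $\Delta_{\max}$ to the regret.

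On the good event, $e^\star$ is never eliminated, and every entry of $\mathcal E_{\ell+1}$ has gap at most $4\varepsilon_\ell$. So every entry of $\mathcal E_\ell$ has gap at most $8\varepsilon_\ell$, including for $\ell=1$.

**Step 2: Gap-dependent bound.** Suppose that the search returns an anchor of quality $g$. Let $N_\ell$ be the number of lines meeting $\mathcal E_\ell$. By Theorem 2, the regret of epoch $\ell$ is
$$\lesssim\varepsilon_\ell\cdot\frac{rN_\ell\Lambda}{\varepsilon_\ell^2}+\frac{r^{3/2}gN_\ell\Lambda}{\varepsilon_\ell}\lesssim\frac{r^{3/2}gN_\ell\Lambda}{\varepsilon_\ell}.\tag{4}$$
Let $n_\ell$ count the lines $\lambda\not\ni e^\star$ with $\Delta_\lambda\le8\varepsilon_\ell$. The epoch is run only if $n_\ell\ge1$, so $N_\ell\le n_\ell+2\le3n_\ell$. Since $\sum_\ell n_\ell/\varepsilon_\ell\le16H_1$, all epochs together cost $\lesssim r^{3/2}gH_1\Lambda$.

**Step 3: Gap-independent bound.** Let $\varepsilon_0=\sqrt{r(m+n)\Lambda/T}$. If $\varepsilon_0>1/2$, the bound $R(T)\le T$ suffices. Otherwise, by (4), the epochs with $\varepsilon_\ell\ge\varepsilon_0$ cost $\lesssim r^{3/2}g(m+n)\Lambda/\varepsilon_0$. Since $N_\ell\le N_{\ell-1}$, each later epoch costs $\lesssim\sqrt r\,g\varepsilon_0$ times the length of its predecessor. These epochs thus total $\lesssim\sqrt r\,g\varepsilon_0T$. Both contributions are $\lesssim rg\sqrt{(m+n)T\Lambda}$.

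**Step 4: Putting everything together.** If the search gives up, then $g>m+n$ and the algorithm is ordinary phased elimination. Each $e\neq e^\star$ is then pulled $\lesssim\Lambda/\Delta_e^2$ times in the epochs. Their regret is $\lesssim\min\{\Lambda\sum_{e\neq e^\star}\Delta_e^{-1},\sqrt{mnT\Lambda}\}$. By (1), the bounds of Steps 2 and 3 still hold.

We add the cost of the search, use $g\le\bar g$, and take expectations with $\mathbb E[\bar g^6]\lesssim\chi^6$. This proves the regret bound.

The validity of a returned anchor and Theorem 2 do not use bounds on the entries of $M$. The search also has a number of stages bounded independently of $T$. So the regret is $O(\log T)$ on every real matrix of rank at most $r$ with a unique maximum, which proves consistency. The running time follows from Lemmas 10 and 11.

For Corollary 4, note that $\mathcal B=O(m+n)=O(H_1)$ by (1). If $T\le m+n$, then $R(T)\le T\le2H_1$. Otherwise, $\Lambda\le9\log T$. ∎

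## D Arbitrary matrices: proofs of results from Section 5

Throughout this appendix, $D=M'-M$ for a matrix $M'$ of rank at most $r$. To show that $\eta$ is feasible, we show that $\|D\|_\eta^2<2$ implies $M'\notin\mathrm{Alt}(M)$. For the program $c(M)$, we may also assume $D_{e^\star}=0$.

In D.1 and D.2, $A=M_{I,J}$ is the submatrix of Lemma 12. We write $\alpha_i=D_{i,J}^\top$, $\beta_j=D_{I,j}$, $F=D_{I,J}$ and $A'=A+F$. The *anchor entries* of row $i$ are $\{i\}\times J$, and those of column $j$ are $I\times\{j\}$.

### D.1 Proof of Theorem 5

**Step 1: The weights.** The choice $\eta_e=2/\Delta_e^2$ for $e\ne e^\star$ is feasible, so $c(M)\le2(m+n)H_1$ by (1). We may thus assume $r^2\Delta_{\max}/\sigma_\infty\le m+n$. Then $M$ has rank $r$, and $h=r/\sigma_\infty$ satisfies $rh\le2H_1$ by (1).

For $\ell\ge1$, let $\mathcal E_\ell=\{e:2^{-\ell}<\Delta_e\le2^{1-\ell}\}$, and let $N_\ell$ be the number of lines it meets. Then $\sum_\ell2^\ell N_\ell\le\sum_\lambda4/\Delta_\lambda\le12H_1$. Apply Lemma 10 to the features $f_{ij}=(\mathbf e_i\otimes v_j,\mathbf e_j\otimes u_i)$ of $\mathcal E_\ell$, where $u_i=M_{i,J}^\top$ and $v_j=M_{I,j}$. This gives $S_\ell\subseteq\mathcal E_\ell$ with $|S_\ell|\le3rN_\ell$.

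Let $\eta$ be the sum of the following weights:

- for each $\ell$, weight $32\cdot4^\ell$ on each entry of $S_\ell$;
- for each $\ell$, weight $32h\,2^\ell$ on each anchor entry of each line meeting $\mathcal E_\ell$;
- weight $8h^2$ on each entry of $I\times J$.

Its cost is $\lesssim rH_1+rh\Delta_{\max}H_1+r^2h^2\Delta_{\max}\lesssim(r+rh\Delta_{\max})H_1$.

**Step 2: Feasibility.** If $\|D\|_\eta^2<2$, then $\|F\|\le1/(2h)$. So $A'$ is invertible and $\|A'^{-1}\|\le2h$. By Lemma 9, $M'_{ij}=(u_i+\alpha_i)^\top A'^{-1}(v_j+\beta_j)$. Hence $D_{ij}=\langle f_{ij},\vartheta\rangle+Q_{ij}$ for some $\vartheta$, with $Q_{ij}=\alpha_i^\top A'^{-1}\beta_j$.

Over the lines meeting $\mathcal E_\ell$, both $\sum\|\alpha_i\|^2$ and $\sum\|\beta_j\|^2$ are at most $2^{-\ell}/(16h)$. So the Euclidean norm of $Q$ on $\mathcal E_\ell$ is at most $2^{-\ell}/8$. The Euclidean norm of $D$ on $S_\ell$ is at most $2^{-\ell}/4$. For $e\in\mathcal E_\ell$, we obtain
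$$|D_e|=\Big|\sum_{s\in S_\ell}w_{e,s}(D_s-Q_s)+Q_e\Big|\le2^{-\ell}/2<\Delta_e.$$

**Step 3: Tightness.** Let $k=n-2$ and $a=(1,\frac12,\dots,\frac12,0)^\top\in\mathbb R^n$. Take $M=aa^\top+s\,\mathbf e_n\mathbf e_n^\top$. All positive gaps lie in $[\frac12,1]$, so $H_1\asymp n$. Also $s/2\le\sigma_\infty\le s$.

For $2\le i,j\le n-1$, the matrix $aa^\top+(\sqrt s\,\mathbf e_n+\mathbf e_i)(\sqrt s\,\mathbf e_n+\mathbf e_j)^\top$ is an alternative. It imposes $s(\eta_{in}+\eta_{nj})+\eta_{ij}\ge2$. Summing over $(i,j)$ gives $\max\{sk,1\}\sum_{e\ne e^\star}\eta_e\ge2k^2$. Hence $c(M)\ge\min\{k/s,k^2\}$. ∎

### D.2 Proof of Theorem 6

Write $\sigma=\sigma_\infty$ and $\Psi=\Psi(M)$.

**Step 1: Lower bound.** Let $\eta$ be feasible, with row sums $x_i$ and column sums $y_j$. Fix $e=(i,j)\ne e^\star$. With Lemma 12(iii), take $M'=L+(p+s\mathbf e_i)(p'+t\mathbf e_j)^\top$, where $st>\Delta_e$.

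The difference $D_e-D_{e^\star}$ equals $st$ plus a term linear in $(s,t)$. Flipping both signs if necessary makes that term nonnegative, so $M'\in\mathrm{Alt}(M)$. Therefore
$$2\le3\big(s^2\|p'\|_\infty^2x_i+t^2\|p\|_\infty^2y_j+s^2t^2\eta_e\big).$$
Let $st\downarrow\Delta_e$ and optimize over $s/t$. This gives
$$\tfrac32\eta_e\ge\Delta_e^{-2}\big(1-3r^2\sigma\Delta_e\sqrt{x_iy_j}\big)_+.$$
Insert $(3r^2x,3r^2y)$ in the definition of $\Psi$, and use $\sum_e\eta_e\ge H_2$ from C.1. We get $\Psi\le9r^2\sum_e\eta_e$.

**Step 2: Entries sampled directly.** Take a minimizer $(x,y)$ in $\Psi$, and add $\Delta_\lambda^{-2}$ to the variable of every line $\lambda$. Then $\sum x_i+\sum y_j\le3\Psi$, and $x_i,y_j\ge\Delta_{ij}^{-2}$ for all $(i,j)\ne e^\star$.

Call $(i,j)\neq e^\star$ *covered* if $\sigma\Delta_{ij}\sqrt{x_iy_j}\ge1/2$, and *uncovered* otherwise. Then
$$\sum_{\text{uncovered}}\Delta_e^{-2}\le2\Psi,\qquad\sum_{\text{covered}}\Delta_e^{-2}\le4\sigma^2\sum_ix_i\sum_jy_j\le9\sigma^2\Psi^2.$$
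It suffices to force $|D_{e^\star}|\le\Delta_{\min}/2$ and $|D_e|\le\Delta_e/2$ for $e\neq e^\star$. Put weight $8/\Delta_{\min}^2$ on $e^\star$ and weight $8/\Delta_e^2$ on each uncovered entry. If $\sigma^2\Psi\le1$, do the same on covered entries. The total weight is then $\lesssim\Psi$, and we are done.

**Step 3: Covered entries.** Suppose that $\sigma^2\Psi>1$, so $M$ has rank $r$. Add weight $200rx_i$ on each anchor entry of row $i$, weight $200ry_j$ on each anchor entry of column $j$, and weight $600r^2\Psi$ on each entry of $I\times J$. The total weight is $\lesssim r^4\Psi$.

If $\|D\|_\eta^2<2$, then $\|F\|\le1/(10r\sqrt{3\Psi})\le\sigma/(2r)$, so $\|A'^{-1}\|\le2r/\sigma$. Since $x_i,y_j\le3\Psi$, we also have
$$\|\alpha_i\|,\ \|F^\top a_i\|\le\frac1{10\sqrt{rx_i}},\qquad\|\beta_j\|,\ \|Fb_j\|\le\frac1{10\sqrt{ry_j}}.$$
Expanding Lemma 9 for $M'$ gives
$$D_{ij}=a_i^\top\beta_j+\alpha_i^\top b_j-a_i^\top Fb_j+(\alpha_i-F^\top a_i)^\top A'^{-1}(\beta_j-Fb_j).$$
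On a covered entry, it follows that $|D_{ij}|\le0.3\Delta_{ij}+0.08/(\sigma\sqrt{x_iy_j})\le0.46\Delta_{ij}$.

**Step 4: Computation.** If $M$ has rank below $r$, then $\sigma=0$. Otherwise, start from any invertible $r\times r$ submatrix, and swap a row or a column whenever this more than doubles $|\det A|$. After polynomially many swaps, Lemma 12(i) holds with bound 2. The proof of that lemma then gives $\sigma_r(A)/r\le\sigma\le4r\sigma_r(A)$. Changing $\sigma$ by a factor changes $\Psi$ by at most that factor, and the program defining $\Psi$ is convex. ∎

### D.3 Proof of Theorem 7

We reduce from the following problem. Given quadruples $C=(t_1,\dots,t_4)$ of variables, decide whether there are signs $z_t\in\{\pm1\}$ that sum to zero on every quadruple. This is positive 2-in-4-SAT, which is NP-complete by Schaefer's theorem [23].

**Step 1: A completion gadget.** The rows and columns of the gadget are labelled by vectors of $\mathbb R^6$, some of whose coordinates are unknowns. Each side contains the six *basis* vectors $\mathbf e_1,\dots,\mathbf e_6$. For variables $t$, quadruples $C$ and $l\in[4]$, the other rows are
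$$u_t=\mathbf e_5+z_t\mathbf e_6,\qquad u'_t=z'_t\mathbf e_1+\mathbf e_5+\mathbf e_6,\qquad u_C=\sum_{l\le4}x_{C,l}\mathbf e_l+\mathbf e_5,$$
and the other columns are
$$v_{t,l}=\mathbf e_l-y_{t,l}\mathbf e_5+\mathbf e_6,\qquad v'_t=-\mathbf e_1+y'_t\mathbf e_6,\qquad v_0=\sum_{l\le4}\mathbf e_l.$$
We prescribe a set $\Omega$ of inner products. It contains every product with a basis vector that does not involve an unknown, together with the following.

| Prescribed entry | Meaning |
|---|---|
| $\langle u_t,v_{t,l}\rangle=0$ | $y_{t,l}=z_t$ |
| $\langle u'_t,v_{t,1}\rangle=1$ | $z'_t=y_{t,1}$ |
| $\langle u'_t,v'_t\rangle=0$ | $y'_t=z'_t$ |
| $\langle u_t,v'_t\rangle=1$ | $z_ty'_t=1$ |
| $\langle u_C,v_{t_l,l}\rangle=0$ | $x_{C,l}=y_{t_l,l}$ |
| $\langle u_C,v_0\rangle=0$ | $\sum_lx_{C,l}=0$ |

All prescribed values lie in $\{0,\pm1\}$, and each non-basis row has at most 10 of them.

Set all unknowns to zero, form the matrix of inner products, and add 1 to every entry $(u_t,v'_{t'})$. This gives an explicit completion $P^0$ of rank at most 7, with $\|P^0\|_\infty\le7$. A satisfying assignment gives a completion $P^1$ of rank at most 6, with $\|P^1\|_\infty\le6$.

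**Step 2: Robustness of the gadget.** We claim that there is a universal $\theta>0$ with the following property. If some $X$ of rank at most 6 is within $\theta$ of $P^0$ on $\Omega$, then the instance is satisfiable. No bound is assumed on the other entries of $X$.

The basis block of $X$ is $\mathrm{Id}+O(\theta)$. Read the values of the unknowns from the basis rows and columns of $X$. All label vectors have norm at least 1, so Lemma 9 shows that each equation of the table holds up to an error $O(\theta)\|u\|\|v\|$.

For $a=\tan\varphi$ and $b=\tan\psi$, we have
$$\frac{|a-b|}{\sqrt{(1+a^2)(1+b^2)}}=|\sin(\varphi-\psi)|,\qquad\frac{|ab-1|}{\sqrt{(1+a^2)(1+b^2)}}=|\cos(\varphi+\psi)|.$$
By the first three equations, the angles of $z_t,y_{t,l},z'_t,y'_t$ therefore agree modulo $\pi$ up to $O(\theta)$. By the fourth, the angle $\varphi$ of $z_t$ satisfies $|\cos2\varphi|=O(\theta)$. So all these unknowns are within $O(\theta)$ of a common sign $s_t$.

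The fifth equation gives $|x_{C,l}-s_{t_l}|=O(\theta)(1+\|x_C\|)$. For small $\theta$, this forces $\|x_C\|=O(1)$. The sixth then gives $|\sum_ls_{t_l}|=O(\theta)<1$, which proves the claim.

Removing all but the top six singular values changes each entry by at most $\sigma_7$. Hence, on an unsatisfiable instance,
$$\text{every }X\text{ within }\theta/2\text{ of }P^0\text{ on }\Omega\text{ has }\sigma_7(X)\ge\theta/2.\tag{5}$$

**Step 3: The reward matrix.** Let $q$ be the number of gadget lines, number the gadget columns $1,2,\dots$, and set $\gamma=1/(4q^{20})$. On a non-basis row $i$, define
$$G_{ij}=\gamma\prod_{k:(i,k)\in\Omega}(j-k)^2.$$
On a basis row, set $G_{ij}=\frac14\mathbb 1\{(i,j)\notin\Omega\}$. Then $G$ vanishes on $\Omega$ and lies in $[\gamma,\frac14]$ elsewhere. Its non-basis rows are polynomials of degree at most 20 in $j$, so $\operatorname{rank}G\le27$.

Add $N\ge q$ *blank* rows and $N$ blank columns, on which $G=0$. Gadget lines and blank lines are called *main* lines. Give each gadget row $i$ a *reference* row $\bar i$, and give all blank rows one shared reference row. Do the same for columns. Extend $G$ so that each reference line copies its main line.

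Let $L_0=\frac12\mathbf 1\mathbf 1^\top-G$, which has rank at most 28. With $\varepsilon=\gamma/(100N^2)$, define
$$L=\operatorname{diag}\big(L_0,\ \tfrac12+10\varepsilon,\ \tfrac14\mathrm{Id}\big),\qquad M=L+\varepsilon P^0.$$
Here $P^0$ is extended by zero outside the gadget, and the last block is sized so that $\operatorname{rank}L=r-7$. This is possible because $r\ge36$.

The matrix $M$ has rank at most $r$, entries in $[0,1]$, and the unique maximum $\frac12+10\varepsilon$. Call an entry of the block $L_0$ *cheap* if $G$ vanishes there. Cheap entries have gaps in $[9\varepsilon,11\varepsilon]$. All other suboptimal entries have gaps at least $\gamma$. The *blank block* is the set of $N^2$ entries whose row and column are both blank.

**Step 4: Satisfiable instances.** For each $(i,j)$ in the blank block, the matrix $L+\varepsilon P^1+11\varepsilon\,\mathbf e_i\mathbf e_j^\top$ has rank at most $r$ and is an alternative. It differs from $M$ only at $(i,j)$ and on the gadget entries outside $\Omega$. Let $W$ be the total weight of the latter. Feasibility requires
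$$169\varepsilon^2W+121\varepsilon^2\eta_{ij}\ge2.$$
So either $W\ge1/(169\varepsilon^2)$, or $\eta_{ij}\ge1/(121\varepsilon^2)$ on the whole blank block. In both cases the cost is at least $N^2/(13\varepsilon)$. Hence $c(M)\ge N^2/(13\varepsilon)$.

**Step 5: Unsatisfiable instances.** Choose an invertible submatrix $A=L_{I,J}=M_{I,J}$ of order $r-7$ that uses no main line. Since $L_0/\gamma$ is an integer matrix of rank at most 28 with entries at most $2q^{20}$, Cramer's rule gives $\|A^{-1}\|\le q^{O(1)}$. Let $\rho=q^{-C_2}$, with $C_2$ large enough depending only on $r$.

Put weight $\eta_e=2/(\rho^2\varepsilon\Delta_e)$ on every $e\ne e^\star$ outside the blank block. There are $O(qN)$ such entries, so the cost is at most $q^{O(1)}N/\varepsilon$. We show that $\eta$ is feasible.

Suppose that $\|D\|_\eta^2<2$ and $D_{e^\star}=0$. Outside the blank block, $|D_e|\le\rho\sqrt{\varepsilon\Delta_e}$. This bound is below $\Delta_e$ for $e\neq e^\star$. It is always at most $\rho\sqrt\varepsilon$, and it is at most $4\rho\varepsilon$ on cheap entries. It remains to control the blank block.

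The matrix $A'=M'_{I,J}$ is invertible, with $\|A'^{-1}\|\le2\|A^{-1}\|$. The Schur complement $Z=M'-M'_{:,J}A'^{-1}M'_{I,:}$ therefore has rank at most 7. For main $i,j$, define
$$(\square Z)_{ij}=Z_{ij}-Z_{\bar ij}-Z_{i\bar j}+Z_{\bar i\bar j}.$$
This operation multiplies $Z$ on the left and on the right by fixed matrices, so $X=\square Z/\varepsilon$ also has rank at most 7. Since $M_{i,J}=M_{\bar i,J}$ and $M_{I,j}=M_{I,\bar j}$,
$$|(\square M')_{ij}-\varepsilon X_{ij}|=|(D_{i,J}-D_{\bar i,J})A'^{-1}(D_{I,j}-D_{I,\bar j})|\le8r\|A^{-1}\|\rho^2\varepsilon\le\rho\varepsilon.\tag{6}$$

Now $\square M=\varepsilon P^0$. Hence $|X_{ij}-P^0_{ij}|\le17\rho$ on all cheap main entries outside the blank block. These include $\Omega$ and all entries joining a blank line to a gadget line. By (5), the gadget block of $X$ has seventh singular value at least $\theta/2$. Applying Lemma 9 to that block gives, on the blank block,
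$$|X_{ij}|\le q(17\rho)^2\cdot2/\theta\le1.$$
The three reference entries in $(\square D)_{ij}$ are cheap and lie outside the blank block. With (6), we conclude that $|D_{ij}|\le(1+13\rho)\varepsilon<10\varepsilon=\Delta_{ij}$. So $\eta$ is feasible, and $c(M)\le q^{O(1)}N/\varepsilon$.

**Step 6: Conclusion.** The two cases differ by a factor $N/q^{O(1)}$, and $m+n=O(N)$. Take $N=q^{C_3}$, with $C_3$ large enough in terms of $r$ and $\nu$. The factor then exceeds $(m+n)^{1-\nu}$, and $M$ is computed in polynomial time. ∎
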